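# The critical inertia of two safeguarded double inertial algorithms for variational inequalities on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**MSC:** 47J20, 47J25, 53C20, 65K15

**Keywords:** Variational inequality problem; Double inertia; Pseudomonotone vector field; Curvature growth; Hadamard manifold

**Abstract.** We study double inertial projection–contraction and Tseng algorithms for solvable variational inequalities with a continuous pseudomonotone vector field on a Hadamard manifold. Their self-adaptive step size is safeguarded by a test that uses a lower curvature bound on balls. Let $\alpha_k$ be the combined inertial parameter, and let the relaxation parameter be one. If the curvature is at least $-C(1+d(o,\cdot))^p$ with $p>-2$, both algorithms converge whenever $\limsup k\alpha_k^2<4/(p+2)$. The constant is optimal for this class of manifolds: whenever $\liminf k\alpha_k^2>4/(p+2)$, both diverge for some problem on a surface in the class. In particular, the critical inertia for bounded curvature is $\sqrt{2/k}$. Without a restriction on curvature growth, a positive inertial sequence guarantees convergence if and only if it is square-summable.

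## 1. Introduction

Variational inequalities give a common form to optimality, equilibrium and complementarity conditions. For a closed convex subset $D$ of a Hilbert space and an operator $F$, one seeks $w\in D$ with $\langle Fw,y-w\rangle\ge0$ for all $y\in D$. Korpelevich's method [1] solves monotone Lipschitz problems with two projections per iteration. The methods of Tseng [2] and He [3] replace the second projection by an explicit correction.

Németh [4] formulated the problem on a Hadamard manifold $M$. Given a nonempty closed convex set $D\subset M$ and a vector field $F$, the task is to find $w\in D$ such that

$$\langle Fw,\log_w y\rangle\ge0\quad\text{for all }y\in D,\tag{1.1}$$

where $\log_w=\exp_w^{-1}$. We write $S$ for the solution set. Proximal and extragradient methods for (1.1) are studied in [5–7], and curvature-dependent rates for monotone Lipschitz fields in [8].

Inertial extrapolation goes back to Polyak [9]. In Hilbert spaces, Alvarez and Attouch [10] showed that the proximal point method tolerates any constant inertia below $1/3$. The work closest to ours is that of Tan, Abass, Li and Oyewole [11]. They add two inertial steps, with parameters $\beta_k$ and $\delta_k$, to the methods of He and Tseng on $M$, and they let the step size grow by increments $\theta_k$. Their Theorems 3.1 and 3.2 assert convergence for pseudomonotone, uniformly continuous fields when

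$$\sum\beta_k<\infty,\qquad \sum\delta_k<\infty,\qquad \sum\theta_k<\infty.\tag{1.2}$$

In linear spaces, the same step size rule is analyzed for uniformly continuous operators in [12]. Inertial schemes on Hadamard manifolds have also been considered for fixed point problems [13] and strongly quasiconvex equilibrium problems [14].

The difficulty in weakening (1.2) is geometric. For $u=\exp_w(-\alpha\log_w w')$ one has

$$d^2(u,q)\ \ge\ (1+\alpha)d^2(w,q)-\alpha d^2(w',q)+\alpha(1+\alpha)d^2(w,w'),$$

and in negative curvature the inequality is strict for nondegenerate triangles. The Hilbert space argument needs the opposite inequality, which is used in [11, (3.22)] and [14, Lemma 2.2]. In fact, both theorems of [11] fail as stated (Remark 4.1). We therefore keep their inertial, proximal and correction formulas, but add a safeguard to the step size rule. The safeguard never changes the inertial parameters.

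We then determine how slowly these parameters may decay. Put $\alpha_k=\beta_k+\delta_k+\beta_k\delta_k$. For $p>-2$, consider the condition

$$\sec_x\ge-C\,(1+d(o,x))^p\quad\text{for some }C>0,\ o\in M\text{ and all }x\in M.\tag{$K_p$}$$

Let $F$ be continuous and pseudomonotone, let $S\neq\emptyset$, and let $\{\theta_k\}$ be bounded. For positive inertial parameters and relaxation parameter $\tau=1$, we prove the following.

1. Under $(K_p)$, both algorithms converge if $\limsup k\alpha_k^2<4/(p+2)$.
2. If $\liminf k\alpha_k^2>4/(p+2)$, both diverge for some problem on a surface satisfying $(K_p)$.
3. Convergence holds for all problems on all Hadamard manifolds if and only if $\sum\alpha_k^2<\infty$.

The first two statements are the main result. We know of no earlier threshold of this kind. The convergence statements also hold for $\tau<1$, whereas for $\tau>1$ divergence is possible with any positive inertial parameters.

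Section 2 contains the geometric estimates. Section 3 presents the algorithms and proves convergence. Section 4 constructs the divergent examples, and Section 5 concludes.

## 2. Preliminaries

Throughout, $M$ is a finite-dimensional Hadamard manifold, $\mathbb B(x,R)$ is a closed ball, and $P_{z,u}$ is parallel transport along the geodesic from $u$ to $z$.

**Definition 2.1.** A vector field $F$ is *pseudomonotone* on $D$ if, for $x,y\in D$, $\langle Fx,\log_xy\rangle\ge0$ implies $\langle Fy,\log_yx\rangle\le0$. It is *uniformly continuous* if $\|P_{y,x}Fx-Fy\|\to0$ uniformly as $d(x,y)\to0$.

For a fixed point $q$, put

$$\Phi(x)=1+d^2(x,q),\qquad W(x,z)=\Phi(x)-\Phi(z)+2\langle\log_zq,\log_zx\rangle .$$

Since $\nabla\Phi(z)=-2\log_zq$, the quantity $W(x,z)$ is the first-order Taylor remainder of $\Phi$ at $z$.

**Proposition 2.1** ([15,16]).

(i) $\|\log_zx-\log_zq\|\le d(x,q)$. Equivalently, $W(x,z)\ge d^2(x,z)$.

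(ii) $\Phi(\exp_u(\tau\log_ux))\le(1-\tau)\Phi(u)+\tau\Phi(x)-\tau(1-\tau)d^2(u,x)$ for $\tau\in[0,1]$.

(iii) The distance between two geodesics, the distance to a closed convex set, and the norm of a Jacobi field are convex functions.

(iv) If $\sec\ge-\kappa^2$ along the segment from $q$ to $x$, then $\operatorname{Hess}\Phi(x)\le2(1+\kappa d(x,q))$.

**Lemma 2.1.** Let $u\in M$ and $v\in T_uM$. There is $z\in D$ with $\langle\log_zu-P_{z,u}v,\log_zy\rangle\le0$ for all $y\in D$. Every such $z$ satisfies $d(z,q)\le d(u,q)+\|v\|$ for all $q\in D$.

*Proof.* Proposition 2.1(i) gives $\langle\log_zu,\log_zq\rangle\ge d(z,q)(d(z,q)-d(u,q))$. Taking $y=q$ proves the bound.

A variational inequality with a continuous field on a nonempty compact convex set has a solution [4]. Apply this on $D\cap\mathbb B(q,R)$ with $R>d(u,q)+\|v\|$. By the bound, the solution is interior to the ball. By convexity, it solves the problem on $D$. □

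The next lemma is a local form of the comparison inequality of Zhang and Sra [17].

**Lemma 2.2.** If $\sec\ge-\kappa^2$ on $\mathbb B(z,\varrho)$ and $b\in T_zM$ satisfies $\|b\|\le\varrho$, then

$$W(\exp_zb,z)\le(1+2\kappa\varrho)\max\{1,d(z,q)/\varrho\}\,\|b\|^2.$$

*Proof.* Rescale so that $\varrho=1$. Put $x=\exp_zb$ and $R=d(z,q)$. If $R\le1$, use Proposition 2.1(iv) and Taylor's formula.

If $R>1$, let $q'=\exp_z(R^{-1}\log_zq)$. The Cauchy–Schwarz inequality and the first case, applied to $q'$, give

$$\begin{aligned}d^2(x,q)&\le(d(x,q')+R-1)^2\le R\,(d^2(x,q')+R-1)\\&\le R^2-2\langle b,\log_zq\rangle+(1+2\kappa)R\|b\|^2.\qquad\square\end{aligned}$$

Estimates of the following type are due to Karcher [18].

**Lemma 2.3.** Let $a,b\in T_zM$ with $\|b\|\le\|a\|=r$, and let $u=\exp_za$. If $\sec\ge-\kappa^2$ on $\mathbb B(z,3r)$, then

$$d\big(\exp_uP_{u,z}(b-a),\ \exp_zb\big)\le\kappa e^{2\kappa r}r\|b\|.$$

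*Proof.* Put $c(t)=\exp_z(ta)$ and $V(t)=P_{c(t),z}(b-ta)$. The curve $t\mapsto\exp_{c(t)}V(t)$, $0\le t\le1$, joins the two points. Its velocity is $J(1)$, where $J$ is the Jacobi field along $s\mapsto\exp_{c(t)}(sV(t))$ with $J(0)=T:=c'(t)$ and $J'(0)=-T$. These geodesics lie in $\mathbb B(z,3r)$.

If $V=0$, then $J(1)=0$. Otherwise the tangential part of $J$ vanishes at $s=1$. In a parallel frame, the normal part satisfies

$$N(s)=(1-s)T^\perp+\int_0^s(s-s')\mathcal R(s')N(s')\,ds',\qquad\|\mathcal R\|\le L^2,\quad L=\kappa\|V\|\le2\kappa r.$$

Hence $\|N(s)\|\le\|T^\perp\|\cosh Ls$, and so $\|N(1)\|\le\|T^\perp\|(\cosh L-1)\le\|T^\perp\|Le^L$. Finally, $\|T^\perp\|\|V\|=\|a\wedge b\|\le r\|b\|$. □

**Definition 2.2.** Let $\zeta\ge1$. A convex set is *$\zeta$-regular* if each of its points $x$ admits $\kappa_x>0$ such that $\sec\ge-\kappa_x^2$ on $\mathbb B(x,1/\kappa_x)$ and $\kappa_xd(x,q)\le\zeta$.

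The next lemma allows us to bound the curvature error of an inertial step by a multiple of $\zeta\alpha_k^2$ rather than $\zeta\alpha_k$. This is what leads to the optimal constant.

**Lemma 2.4.** (i) On a $\zeta$-regular set, $\operatorname{Hess}\Phi\le6\zeta$ and

$$|W(x,z)-W(x',z')|\le20\zeta\max\{d(x,z),d(x',z')\}\,\big(d(x,x')+d(z,z')\big).$$

(ii) Under $(K_p)$, the ball $\mathbb B(q,R)$ is $c(1+R)^{1+p/2}$-regular, with $c$ independent of $R$.

*Proof.* (i) The Hessian bound follows from Lemma 2.2 with $\varrho=1/\kappa_x$.

Put $\ell=d(x,z)$, and move $z,x$ with velocities $\xi_0,\xi_1$, where $\|\xi_0\|+\|\xi_1\|=1$. Let $J$ be the Jacobi field along the segment from $z$ to $x$ with $J(0)=\xi_0$ and $J(1)=\xi_1$. Then $\|J\|\le1$, and the covariant derivative of $\log_zx$ is $J'(0)$. The derivative of $W(x,z)$ is therefore

$$\langle\nabla\Phi(x)-P_{x,z}\nabla\Phi(z),\xi_1\rangle-\operatorname{Hess}\Phi(\xi_0,\log_zx)+\langle\nabla\Phi(z),e\rangle,$$

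where $e=P_{z,x}\xi_1-\xi_0-J'(0)$. The first two terms together have modulus at most $6\zeta\ell$.

Inside $\mathbb B(z,1/\kappa_z)$ we have $\|J''\|\le\kappa_z^2\ell^2$. If $\kappa_z\ell\le1$, Taylor's formula gives $\|e\|\le\kappa_z\ell/2$. If $\kappa_z\ell>1$, Taylor's formula on $[0,1/(\kappa_z\ell)]$ gives $\|J'(0)\|\le\frac52\kappa_z\ell$. In both cases $\|e\|\le4\kappa_z\ell$, so the third term has modulus at most $8\zeta\ell$.

Now integrate along the segments from $x$ to $x'$ and from $z$ to $z'$, using Proposition 2.1(iii).

(ii) Put $R_x=1+d(x,q)$ and $\kappa_x=cR_x^{p/2}$. For large $c\ge2$, condition $(K_p)$ gives $\sec\ge-\kappa_x^2$ on $\mathbb B(x,R_x/2)$. Since $p>-2$, this ball contains $\mathbb B(x,1/\kappa_x)$. Moreover, $\kappa_xd(x,q)\le c(1+R)^{1+p/2}$ on $\mathbb B(q,R)$. □

**Lemma 2.5.** Let $a_k,c_k,e_k\ge0$, with $\sum e_k<\infty$ and $a_{k+1}+c_k\le(1+e_k)a_k$ for large $k$. Then $\{a_k\}$ converges and $\sum c_k<\infty$.

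*Proof.* Divide by $\prod_{j\le k}(1+e_j)$ and telescope. □

## 3. Main result

Fix $o\in M$ and a nondecreasing function $\kappa\ge0$ such that $\sec\ge-\kappa(R)^2$ on $\mathbb B(o,R)$ for all $R$. By compactness, every Hadamard manifold has such a function.

---

**Algorithm 3.1** (safeguarded projection–contraction algorithm)

**Initialization.** Take $\lambda_1>0$, $\mu\in(0,1)$, $\tau\in(0,2)$, sequences $\beta_k,\delta_k,\theta_k\ge0$, and $w_0,w_1\in M$. Set $\sigma_1=1$.

**Step 1.** Compute

$$v_k=\exp_{w_k}(-\beta_k\log_{w_k}w_{k-1}),\qquad u_k=\exp_{v_k}(-\delta_k\log_{v_k}w_{k-1}).$$

**Step 2.** Choose $z_k\in D$ such that

$$\langle\log_{z_k}u_k-\lambda_kP_{z_k,u_k}Fu_k,\ \log_{z_k}y\rangle\le0\quad\text{for all }y\in D.\tag{3.1}$$

Stop if $z_k=u_k$. Otherwise put $r_k=d(u_k,z_k)$, $g_k=P_{z_k,u_k}Fu_k-Fz_k$, and

$$\kappa_k=\kappa(d(o,z_k)+3r_k+1),\qquad\Lambda_k=(1+\kappa_k)e^{3\kappa_kr_k},\qquad\eta_k=\frac1{4\Lambda_k\sigma_k(\sigma_k+r_k^2)}.$$

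**Step 3.** Call $k$ *accepted* if $\lambda_k\|g_k\|\le\eta_kr_k$. In this case set $\sigma_{k+1}=\sigma_k+r_k^2$ and

$$w_{k+1}=\exp_{u_k}(-\tau\Psi_kP_{u_k,z_k}y_k),\qquad y_k=\log_{z_k}u_k-\lambda_kg_k,\qquad\Psi_k=\frac{\langle\log_{z_k}u_k,y_k\rangle}{\|y_k\|^2}.$$

Otherwise call $k$ *rejected*, and set $\sigma_{k+1}=\sigma_k$ and $w_{k+1}=u_k$. In both cases put

$$\lambda_{k+1}=\min\{\mu\eta_kr_k/\|g_k\|,\ \lambda_k+\theta_k\},$$

where the first entry is $+\infty$ if $g_k=0$. Increase $k$ and return to Step 1.

---

Each iteration evaluates $F$ twice and solves (3.1) once. The point $z_k$ exists by Lemma 2.1. At accepted indices $y_k\ne0$ and $\Psi_k>0$, since $\eta_k\le1/4$. If $z_k=u_k$, then (3.1) says that $u_k\in S$, so we consider only infinite runs.

The points $w_{k-1},w_k,v_k,u_k$ lie on one geodesic. Hence

$$u_k=\exp_{w_k}(-\alpha_k\log_{w_k}w_{k-1}),\qquad\alpha_k=\beta_k+\delta_k+\beta_k\delta_k.$$

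**Assumption 3.1.**

(A1) $F$ is continuous on $M$ and pseudomonotone on $D$.

(A2) $S\neq\emptyset$.

(A3) $\{\theta_k\}$ is bounded and $\tau\in(0,1]$.

As in [11], the field is evaluated at points $u_k$ that may lie outside $D$. This is why it is defined on $M$. We write

$$\Delta_k=d(w_k,w_{k-1}),\qquad t_k=d(u_k,w_{k+1}),\qquad\varepsilon_k=\frac1{\sigma_k}-\frac1{\sigma_{k+1}},\qquad\omega=\frac{2-\tau}\tau .$$

Note that $\varepsilon_k\ge0$ and $\sum\varepsilon_k\le1$.

The convergence proof rests on two lemmas. The first uses an idea from [12, Lemma 4.3], namely to examine the indices at which the step size drops.

**Lemma 3.1.** Let Assumption 3.1 hold. If $\{u_k\}$ and $\{\sigma_k\}$ are bounded, then $\{u_k\}$ has a cluster point in $S$.

*Proof.* We first find a subsequence along which $r_k\to0$ and $r_k/\lambda_k\to0$. The numbers $r_k^2$ are summable over the accepted indices. So such a subsequence exists if, for some $\lambda_*>0$, infinitely many accepted indices have $\lambda_k\ge\lambda_*$.

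Otherwise, the accepted step sizes are finitely many or tend to zero. At a rejected index, $\lambda_{k+1}<\mu\lambda_k$. Together with (A3), this shows that $\{\lambda_k\}$ is bounded and $\inf\lambda_k=0$. By Lemma 2.1, $\{z_k\}$ is bounded. Hence $\{\|g_k\|\}$ is bounded and $\eta_k\ge\eta>0$.

There are infinitely many $k$ with $\lambda_{k+1}<\min_{j\le k}\lambda_j$. Along these indices,

$$r_k=\frac{\lambda_{k+1}\|g_k\|}{\mu\eta_k}\to0.$$

Continuity of $F$ on compact sets gives $\|g_k\|\to0$, and thus $r_k/\lambda_k\le\|g_k\|/(\mu\eta)\to0$.

In either case, pass to a further subsequence with $u_k,z_k\to\bar q\in D$. By (3.1),

$$\langle P_{z_k,u_k}Fu_k,\log_{z_k}y\rangle\ge-(r_k/\lambda_k)\,d(z_k,y)\quad\text{for all }y\in D.$$

Taking the limit gives $\bar q\in S$. □

**Lemma 3.2.** Let Assumption 3.1 hold and let $q\in S$. There are numbers $n_k\ge\omega t_k^2$, with $n_k\ge\tau r_k^2$ at accepted indices, such that

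$$\Phi(w_{k+1})+n_k\le(1+3\varepsilon_k)\Phi(u_k),\tag{3.2}$$

$$W(u_k,w_{k+1})\le n_k/\tau+100\,\varepsilon_k\Phi(u_k).\tag{3.3}$$

*Proof.* At a rejected index take $n_k=0$. Now let $k$ be accepted, and omit the index $k$. Put

$$U=d(u,q),\quad a=\log_zu,\quad b=a-\Psi y,\quad\tilde w=\exp_zb,\quad\hat w=\exp_uP_{u,z}(b-a).$$

Then $w_{k+1}=\exp_u(\tau\log_u\hat w)$ and $d(u,\hat w)\le r$. The vector $\Psi y$ is the point of $\mathbb Ry$ nearest to $a$, so $\|b\|\le\lambda\|g\|$. Consequently,

$$\|b\|\le\eta r\le\min\{r/4,1/8\},\qquad\Lambda r\|b\|\le\varepsilon/4.\tag{3.4}$$

Pseudomonotonicity gives $\langle Fz,\log_zq\rangle\le0$. Combined with (3.1), this yields $\langle y,\log_zq\rangle\le0$, and hence

$$\langle a-b,\log_zq\rangle\le0.\tag{3.5}$$

Since $\eta\le1/(4+4r^2)$, we have $\eta(1+U+r)\le(1+U)/2$. Lemma 2.2 with $\varrho=1$ and (3.4) give

$$W(\tilde w,z)\le2\Lambda(1+U+r)\|b\|^2\le\varepsilon(1+U)/4.$$

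Therefore, by (3.5),

$$\begin{aligned}\Phi(\tilde w)&=\Phi(u)-W(u,z)+2\langle a-b,\log_zq\rangle+W(\tilde w,z)\\&\le\Phi(u)-W(u,z)+\varepsilon(1+U)/4.\end{aligned}$$

In particular, $d(\tilde w,q)\le U+\frac12$. Lemma 2.3 and (3.4) give $d(\hat w,\tilde w)\le\varepsilon/4$. Thus

$$\Phi(\hat w)\le\Phi(u)-W(u,z)+\varepsilon(1+U).\tag{3.6}$$

Define

$$n_k=\tau W(u,z)+\tau(1-\tau)d^2(u,\hat w)+\varepsilon.$$

Since $W(u,z)\ge r^2\ge d^2(u,\hat w)$ and $t_k=\tau d(u,\hat w)$, both lower bounds on $n_k$ hold. Proposition 2.1(ii), (3.6) and $2+U\le3\Phi(u)$ give (3.2).

It remains to prove (3.3). By (3.6), $r\le1+U$. Taking $\kappa_x=1+\kappa_k$ shows that $\mathbb B(z,3r)$ is $\zeta$-regular with $\zeta=10(1+\kappa_k)\Phi(u)$. Lemma 2.3 gives $d(z,\hat w)\le e^{3\kappa_kr}\|b\|$. By Lemma 2.4(i) and (3.4),

$$W(u,\hat w)\le W(u,z)+20\zeta\cdot2r\cdot e^{3\kappa_kr}\|b\|\le n_k/\tau+100\,\varepsilon\Phi(u).$$

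Finally, let $c(s)=\exp_u(s\log_u\hat w)$ and $h=\Phi\circ c$. The function $W(u,c(s))=h(0)-h(s)+sh'(s)$ is nondecreasing for $s\ge0$, because $h$ is convex. Hence $W(u,w_{k+1})\le W(u,\hat w)$. □

**Theorem 3.1.** Let Assumption 3.1 hold, together with one of the following conditions:

(a) $M$ satisfies $(K_p)$ for some $p>-2$, and $\displaystyle\limsup_{k\to\infty}k\alpha_k^2<\frac{2-\tau}{\tau}\cdot\frac4{p+2}$;

(b) $M$ is any Hadamard manifold, and $\sum\alpha_k^2<\infty$.

Then Algorithm 3.1 either stops at a solution or generates a sequence $\{w_k\}$ converging to a point of $S$.

*Proof.* Fix $q\in S$ and $\nu\in(0,1)$, and put $E_k=\Phi(w_k)+\nu^2\omega\Delta_k^2$. Energies of this type go back to [10]. In both cases $\alpha_k\to0$. Below, $C$ denotes constants independent of $k$.

*Step 1: a growth estimate.* From $\Delta_{k+1}\le t_k+\alpha_k\Delta_k$ we get

$$\Delta_{k+1}^2\le\frac{t_k^2}{\nu}+\frac{\alpha_k^2\Delta_k^2}{1-\nu}.$$

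With $n_k\ge\omega t_k^2$ and (3.2), this gives

$$E_{k+1}+(1-\nu)n_k\le(1+3\varepsilon_k)\Phi(u_k)+o(1)\Delta_k^2.\tag{3.7}$$

The triangle inequality and Young's inequality give

$$\Phi(u_k)\le\Big(1+\frac{\alpha_k^2}{\nu^3\omega}\Big)\Phi(w_k)+(\nu^3\omega+\alpha_k^2)\Delta_k^2.$$

In particular, $\Phi(u_k)\le CE_k$. Since $\nu^3<\nu^2$, for large $k$ we obtain

$$E_{k+1}+(1-\nu)n_k\le(1+3\varepsilon_k)\Big(1+\frac{\alpha_k^2}{\nu^3\omega}\Big)E_k.\tag{3.8}$$

In case (b), Lemma 2.5 shows that $E_k$ converges and $\sum n_k<\infty$. Then $\Delta_{k+1}\le t_k+\alpha_k\Delta_k\to0$. Thus

$$\sum n_k<\infty,\qquad\Delta_k\to0,\qquad\lim\Phi(w_k)\text{ exists}.\tag{3.9}$$

*Step 2: proof of (3.9) in case (a).* Choose $\nu$ close to $1$ and $0<\varsigma<4/(p+2)$ so that $\alpha_k^2/(\nu^3\omega)\le\varsigma/k$ for large $k$. By (3.8), $E_k=O(k^\varsigma)$.

Hence $w_k,u_k,w_{k+1},u_{k+1}$ lie in a ball about $q$ of radius $O(k^{\varsigma/2})$. By Lemma 2.4(ii), this ball is $\zeta_k$-regular with $\zeta_k=O(k^{\varsigma(p+2)/4})=o(k)$. Consequently,

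$$\zeta_k\alpha_{k+1}^2\to0,\qquad\zeta_k\alpha_k\alpha_{k+1}\to0.\tag{3.10}$$

Put $X_k=\max\{\Phi(u_k)-\Phi(w_k),0\}$. Taylor's formula at $w_{k+1}$ and the Hessian bound of Lemma 2.4 give

$$\Phi(u_{k+1})-\Phi(w_{k+1})\le\alpha_{k+1}\big[W(w_k,w_{k+1})+\Phi(w_{k+1})-\Phi(w_k)\big]+3\zeta_k\alpha_{k+1}^2\Delta_{k+1}^2.$$

By (3.2), $\Phi(w_{k+1})-\Phi(w_k)\le X_k+C\varepsilon_kE_k$. By Lemma 2.4(i) and (3.3),

$$W(w_k,w_{k+1})\le n_k/\tau+C\varepsilon_kE_k+20\zeta_k(t_k+\alpha_k\Delta_k)\alpha_k\Delta_k.$$

Both $(t_k+\alpha_k\Delta_k)\Delta_k$ and $\Delta_{k+1}^2$ are at most $C(n_k+\Delta_k^2)$. So (3.10) yields

$$X_{k+1}\le o(1)\,(X_k+n_k+\Delta_k^2)+C\varepsilon_kE_k.\tag{3.11}$$

Set $V_k=E_k+2X_k$. Add twice (3.11) to (3.7), and use $\Phi(u_k)\le\Phi(w_k)+X_k$. This gives

$$V_{k+1}+(1-\nu)n_k\le\Phi(w_k)+X_k+o(1)(X_k+n_k+\Delta_k^2)+C\varepsilon_kE_k.$$

For large $k$, it follows that

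$$V_{k+1}+\tfrac12(1-\nu)n_k\le(1+C\varepsilon_k)V_k.$$

By Lemma 2.5, $V_k$ converges and $\sum n_k<\infty$. As before, $\Delta_k\to0$, and then (3.11) gives $X_k\to0$. This proves (3.9).

*Step 3: convergence.* By (3.9), $\{w_k\}$ is bounded and $d(u_k,w_k)\to0$. Also $\sigma_k\le1+\tau^{-1}\sum n_j$. Lemma 3.1 gives a cluster point $\bar q\in S$ of $\{w_k\}$. Since (3.9) holds for every solution, $d(w_k,\bar q)$ converges. Its limit must be zero. □

The same safeguard applies to Tseng's correction.

---

**Algorithm 3.2** (safeguarded Tseng algorithm)

Proceed as in Algorithm 3.1, but at accepted indices set $w_{k+1}=\exp_{z_k}(\lambda_kg_k)$. By convention, $\tau=1$.

---

**Theorem 3.2.** Let Assumption 3.1 hold. Suppose that either $M$ satisfies $(K_p)$ with $p>-2$ and $\limsup k\alpha_k^2<4/(p+2)$, or $\sum\alpha_k^2<\infty$. Then Algorithm 3.2 either stops at a solution or converges to a point of $S$.

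*Proof.* In the proof of Lemma 3.2, take $b=\lambda g$ and $\hat w=\tilde w=w_{k+1}$. Then $a-b=y$, so (3.4)–(3.6) hold. Put $n_k=W(u,z)+\varepsilon$. We have $t_k\le r+\|b\|\le2r$ and

$$t_k^2\le r^2+3r\|b\|\le r^2+\varepsilon\le n_k.$$

The derivations of (3.2) and (3.3) are unchanged. Thus Lemma 3.2 holds with $\omega=1$. The proofs of Lemma 3.1 and Theorem 3.1 make no other use of the correction formula. □

**Remark 3.1.** Homogeneous Hadamard manifolds satisfy $(K_0)$. Examples are hyperbolic spaces and the positive definite matrices with the affine-invariant metric. On these manifolds one may take $\beta_k=\delta_k=c/\sqrt k$ for any $0<c<1/\sqrt2$, with constant $\theta_k$. Such inertial parameters are not even square-summable.

## 4. Sharpness examples

**Theorem 4.1.** Let $\beta_k,\delta_k>0$, $\theta_k\ge0$, $\lambda_1>0$ and $\mu\in(0,1)$ be given. Suppose that one of the following holds:

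(a) $\tau=1$, $p>-2$ and $\liminf k\alpha_k^2>4/(p+2)$;

(b) $\tau=1$ and $\sum\alpha_k^2=\infty$;

(c) $\tau\in(1,2)$.

Then there are a Hadamard surface $M$, a continuous pseudomonotone field $F$ on $D=M$ with $S\ne\emptyset$, and starting points $w_0=w_1$ such that Algorithm 3.1 gives $d(w_k,w_1)\to\infty$, for every choice of $o$ and $\kappa$. In cases (a) and (b), the same holds for Algorithm 3.2.

In case (a), $M$ satisfies $(K_p)$. In cases (b) and (c), $F$ is uniformly continuous.

We build the surface and the iterates together. Each proximal step loses a little height, and curvature then turns the next extrapolation upwards.

### 4.1. Strips

Consider $\mathbb R^2$ with the metric $\varphi(x,y)^2dx^2+dy^2$, where $\varphi\ge1$ is smooth and convex in $y$. The metric is complete and has curvature $-\varphi_{yy}/\varphi\le0$, so this is a Hadamard surface. The height $y$ is $1$-Lipschitz.

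Vertical lines are geodesics, so $x$ is strictly monotone on every other geodesic. Orient such a geodesic by increasing $x$. Let $\psi\in(-\pi/2,\pi/2)$ be its angle with the horizontal and $\ell$ its arclength. The geodesic equations read

$$\frac{d\psi}{dx}=\varphi_y,\qquad\frac{dy}{dx}=\varphi\tan\psi,\qquad\frac{d\ell}{dx}=\frac{\varphi}{\cos\psi}.$$

Take the function equal to $2e^{(t-2)/2}$ for $t\le2$ and to $t$ for $t\ge2$. Convolve it with an even nonnegative mollifier supported in $[-1,1]$. The result $m$ is smooth and positive, and

$$0\le m''\le m,\qquad m(t)=t\ \ (t\ge3),\qquad m(t)=\text{const}\cdot e^{t/2}\ \ (t\le1).$$

Fix a smooth $\chi\ge0$ with integral one and support in $(1/4,3/4)$. A *strip* of width $b$, angle $A\ge0$, base $y_0$ and scale $\varrho$ is a region $x_0\le x\le x_0+b$ on which

$$\varphi=1+\tilde\chi(x)\,\varrho\,m\Big(\frac{y-y_0}\varrho\Big),\qquad\tilde\chi(x)=\frac Ab\,\chi\Big(\frac{x-x_0}b\Big).$$

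Its curvature lies in $[-\varrho^{-2},0]$ and vanishes for $y\ge y_0+3\varrho$. On its first and last quarters, $\varphi=1$.

Put $t=y-y_0$. Where $t\ge3\varrho$, we have $\varphi=1+\tilde\chi t$, and the geodesic equations give

$$\frac{d\psi}{dx}=\tilde\chi,\qquad\frac d{dx}(t\cos\psi)=\sin\psi,\qquad\frac{d\ell}{dx}=\frac d{dx}(t\sin\psi)+\cos\psi.\tag{4.1}$$

**Lemma 4.1** (descent). Let $0<A\le1/4$ and $0<b\le\varrho\le hA/2$. Suppose that a geodesic enters a strip with these parameters and base $Y-h$, at height $Y$ and with $\psi=-A$. Then it leaves the strip horizontally at a point $z$, after a length of at most $2hA$. Moreover,

$$Y\ge y(z)\ge Y-hA^2/2-\varrho A\ge Y-hA^2,\qquad d(z,\{x\le x_0\})\ge(1-2A)hA.$$

*Proof.* As long as $t\ge3\varrho$, (4.1) gives $\psi\in[-A,0]$ and

$$t\ge h\cos A-bA\ge h-hA^2/2-\varrho A>h/2>3\varrho.$$

So (4.1) holds throughout the strip. This gives the exit angle and the bounds on $y(z)$. The length is at most $h\sin A+b\le2hA$.

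A curve of length less than $hA$ starting at $z$ stays in $\{t\ge(1-2A)h\}$. In that part of the strip, $\varphi\ge(1-2A)h\tilde\chi$. Crossing the strip therefore takes length at least $(1-2A)hA$. □

**Lemma 4.2** (climb). Suppose that a geodesic reaches $x=x_0$ at height $Y$ with angle $\psi_0\in[0,\pi/2)$. Let $s>0$ and $0<b\le\varrho$. There is a strip with base $Y-3\varrho$, scale $\varrho$ and angle $A<\pi/2$ that the geodesic crosses in length exactly $s$. Either the strip has width $b$, or it has $A=0$ and width at most $b$. The exit angle lies in $[0,\pi/2)$, and the exit height is at least $\max\{Y,\,Y+s-4\varrho\}$.

*Proof.* For $0\le A<\pi/2-\psi_0$, the height is nondecreasing, so (4.1) applies.

If $s\le b/\cos\psi_0$, take $A=0$ and width $s\cos\psi_0$. Otherwise take width $b$. The crossing length is continuous in $A$ and is less than $s$ at $A=0$. The exit value $t'$ of $t$ satisfies $t'\cos(\psi_0+A)\ge3\varrho\cos\psi_0$. Hence the length tends to infinity as $A\uparrow\pi/2-\psi_0$, and some $A$ gives length $s$.

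In both cases, the last identity in (4.1) gives $s\le t'+b$. The exit height is $Y-3\varrho+t'\ge Y+s-4\varrho$. □

### 4.2. Proof of Theorem 4.1

*Step 1: the trajectory.* Put $\varphi=1$ on $\{x\le0\}$ and $w_0=w_1=u_1=(0,Y_1)$. We attach strips from left to right, provisionally setting $\varphi=1$ beyond the last one. Segments already drawn remain geodesics when further strips are attached.

At the start of stage $k$, the point $u_k$ lies on the right edge of the region built so far. Write $Y_k=y(u_k)$. Step 2 will specify $A_k\le1/4$, $h_k$ and $\varrho_k\le h_kA_k/2$. All strips of stage $k$ use $\varrho=\varrho_k$ and $b=b_k:=\min\{\varrho_k,k^{-2}\}$. The stage consists of three moves.

1. Apply Lemma 4.1 at $u_k$ with $A_k$ and $h_k$. Call the geodesic $\Gamma_k$ and the exit point $z_k$, and put $r_k=d(u_k,z_k)$.
2. If $\tau=1$, put $w_{k+1}=z_k$. If $\tau>1$, use Lemma 4.2 to prolong $\Gamma_k$ by $(\tau-1)r_k$, and call the endpoint $w_{k+1}$.
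3. Use Lemma 4.2 to prolong the geodesic from $w_k$ to $w_{k+1}$ by $\alpha_{k+1}\Delta_{k+1}$. Call the endpoint $u_{k+1}$.

We check the angle condition in the third move. The complete geodesic $\Gamma_k$ bounds two convex half-planes. For $k\ge2$, the geodesic from $w_k$ reaches $u_k$ with a nonnegative angle, whereas $\Gamma_k$ has angle $-A_k$ there. So $w_k$ lies in the half-plane on the lower side of $\Gamma_k$. For $k=1$, it lies on $\Gamma_k$.

The segment from $w_k$ to $w_{k+1}\in\Gamma_k$ stays in that closed half-plane, and $x$ increases along it. Its angle at $w_{k+1}$ is therefore at least that of $\Gamma_k$, which is nonnegative.

Since $x(w_k)\le x(u_k)$, Lemma 4.1 gives

$$\min\{r_k,\Delta_{k+1}\}\ge(1-2A_k)h_kA_k.\tag{4.2}$$

The strips have finite total width $x_\infty$. Set $\varphi=1$ for $x\ge x_\infty$. We now choose the parameters so that $Y_k\to\infty$ and $\varphi$ is smooth across $x=x_\infty$.

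*Step 2(a): parameters in case (a).* Put $\gamma=2/(p+2)$, and choose $c>0$ with $2\gamma<c^2<\liminf k\alpha_k^2$. Then choose $\vartheta\in(0,1)$ and $\epsilon\in(0,1/4)$ such that

$$\gamma':=\vartheta c^2\big(\tfrac12-7\epsilon\big)>\gamma.$$

Write $n=k+k_0$, and set

$$A_k=c/\sqrt n,\qquad h_k=\vartheta Y_k,\qquad\varrho_k=Y_k^{-p/2}.$$

Take $k_0$ so large that, for all $k\ge1$,

$$A_k\le\min\{\epsilon,\alpha_{k+1}\},\qquad1+\gamma'/n\ge(1+1/n)^\gamma.$$

We claim that

$$Y_k^{1/\gamma}\ge\frac n{\epsilon\vartheta c^2},\qquad\text{or equivalently}\qquad\varrho_k\le\epsilon h_kA_k^2.\tag{4.3}$$

Choose $Y_1\ge1$ so that (4.3) holds for $k=1$. If it holds for $k$, then $\varrho_k\le h_kA_k/2$, so stage $k$ is defined. Lemmas 4.1 and 4.2 and (4.2) give

$$Y_{k+1}\ge Y_k-\tfrac12h_kA_k^2+(1-2A_k)h_kA_k^2-5\varrho_k\ge Y_k(1+\gamma'/n).$$

This proves (4.3) for $k+1$. In particular, $Y_k\to\infty$.

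The strips of stage $k$ have bases $y_0\ge(1-\vartheta)Y_k$, and they are flat for $y\ge Y_k$. For $(1-\vartheta)Y_k/2\le y\le Y_k$, their curvature satisfies

$$|\sec|\le\varrho_k^{-2}=Y_k^p\le C(1+|y|)^p.$$

For $y\le(1-\vartheta)Y_k/2$, put $Z=(Y_k+|y|)/\varrho_k\ge Y_k^{1/\gamma}$. Then $(y_0-y)/\varrho_k\ge(1-\vartheta)Z/4$. By (4.3), each of $k$, $\varrho_k^{\pm1}$, $1/b_k$ and $1+|y|$ is at most a constant times a fixed power of $Z$. So in this part of the strips, $\varphi-1$ and each of its derivatives is bounded by

$$CZ^Ce^{-(1-\vartheta)Z/8}\le C'k^{-2}(1+|y|)^{-2},$$

where the constants depend on the order of the derivative but not on $k$.

The sum of the strip terms therefore converges in $C^\infty$ on compact sets, and $\varphi$ is smooth. Since $p>-2$, we also have $|\sec|\le C(1+|y|)^p$ everywhere. The curvature vanishes outside $0\le x\le x_\infty$. Within that region,

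$$|y|\le d((0,0),(x,y))\le|y|+\int_0^{x_\infty}\varphi(s,0)\,ds.$$

Hence $(K_p)$ holds.

*Step 2(b),(c): parameters in the remaining cases.* Put $a_k=\min\{1,\alpha_{k+1}\}$ in case (b) and $a_k=\tau-1$ in case (c). Then $\sum a_k^2=\infty$. Set $Y_1=0$ and

$$h_k=1,\qquad A_k=\frac{a_k}{4(1+a_1^2+\dots+a_k^2)},\qquad\varrho_k=2^{-k}A_k.$$

The Abel–Dini theorem gives $\sum a_kA_k=\infty$ and $\sum A_k^2<\infty$. By the two lemmas and (4.2),

$$Y_{k+1}\ge Y_k-A_k^2+a_kA_k/2-4\varrho_k.$$

Thus $Y_k\to\infty$. Also $r_k\le2A_k\to0$.

The bases of stage $k$ are at least $Y_k-1$. On a compact set and for large $k$, each derivative of the terms of stage $k$ is therefore $O(\varrho_k^{-C}e^{-1/(2\varrho_k)})$. These bounds are summable, so $\varphi$ is smooth.

In all three cases, the heights of $u_k$, $z_k$ and $w_k$ tend to infinity.

*Step 3: a convex function.* Let $x_k$ be the abscissa at the end of the first quarter of the strip that follows $z_k$. Put

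$$C_k=\{x\ge x_k\},\qquad C_\infty=\{x\ge x_\infty\},\qquad d_k=d(\cdot,C_k).$$

These sets are closed, convex and nested. The points $u_k,z_k$ lie outside $C_k$, and they lie in the interior of $C_j$ for $j<k$. The geodesic through $u_k$ and $z_k$ continues horizontally and meets $\partial C_k$ orthogonally. Hence $-\nabla d_k$ is its unit tangent at both points.

We combine the functions $d_k$ by means of the classical smooth renorming of $c_0$ (see [19]). For related counterexamples built from nested convex sets, see [20]. Choose $e_k\downarrow0$ with $0<e_k\le r_k$ and

$$e_{k+1}d(\xi,C_\infty)<\tfrac12e_kd_k(\xi)\quad\text{for }\xi\in\{u_k,z_k\}.$$

With $Q(t)=\max\{2t-1,0\}^2$, define

$$f(\xi)=\inf\Big\{s>0:\ \sum_kQ\big(e_kd_k(\xi)/s\big)\le1\Big\}.$$

This is a Luxemburg norm of the sequence $(e_kd_k(\xi))_k$. That norm is monotone and lies between the supremum norm and twice the supremum norm. So $f$ is convex and Lipschitz, and it vanishes exactly on $C_\infty$.

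Outside $C_\infty$, the value $s=f(\xi)$ solves $\sum_kQ(e_kd_k(\xi)/s)=1$. Locally, this is a finite sum of $C^1$ functions whose total derivative in $s$ is negative. Thus $f$ is $C^1$ there, and $\nabla f\ne0$ by convexity. By the choice of $e_k$, we have $f=e_kd_k$ near $u_k$ and $z_k$.

*Step 4: the vector field.* Put $\lambda_k=\lambda_1+\sum_{j<k}\theta_j$. The points $u_k,z_k$ are distinct and leave every compact set. Modify $e^{-d(w_1,\cdot)}\min\{1,d(\cdot,C_\infty)\}$ on small disjoint neighborhoods of these points to obtain a continuous function $H\ge0$ that vanishes exactly on $C_\infty$ and satisfies

$$H(u_k)=H(z_k)=r_k/\lambda_k.$$

Define $F=H\,\nabla f/\|\nabla f\|$ outside $C_\infty$, and $F=0$ on $C_\infty$. Then $F$ is continuous and $S=C_\infty$. In cases (b) and (c), $r_k/\lambda_k\to0$, so $H$ can be chosen to vanish at infinity. The field is then uniformly continuous.

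To check pseudomonotonicity, suppose that $\langle F\xi,\log_\xi\xi'\rangle\ge0$. Either $\xi$ minimizes $f$, or $f$ has a nonnegative initial derivative along the segment from $\xi$ to $\xi'$. In both cases, convexity makes $f$ nondecreasing on that segment. Hence $\langle F\xi',\log_{\xi'}\xi\rangle\le0$.

Finally, for $D=M$ the unique solution of (3.1) is $\exp_{u_k}(-\lambda_kFu_k)$, which is our point $z_k$. We have $g_k=0$. So every index is accepted, $\Psi_k=1$, and $\lambda_{k+1}=\lambda_k+\theta_k$. Algorithm 3.1 returns $\exp_{u_k}(\tau\log_{u_k}z_k)$, and Algorithm 3.2 returns $z_k$. By induction, the algorithms follow the constructed trajectory in the stated cases. □

**Remark 4.1.** The algorithms of [11] are obtained by putting $\eta_k=1$ in the step size update and accepting every index. Since $g_k=0$ in our examples, Theorem 4.1 applies to them as well. Case (c) shows that [11, Theorem 3.1] fails for every $\tau\in(1,2)$, even under (1.2).

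For [11, Theorem 3.2], use the trajectory of case (c) with $\tau=1+\mu$, and prescribe instead

$$H(u_k)=r_k/\lambda_1,\qquad H(z_k)=(1+\mu)r_k/\lambda_1.$$

Then $\lambda_1g_k=-\mu\log_{z_k}u_k$. The rule of [11] keeps $\lambda_k=\lambda_1$, and Tseng's correction returns $\exp_{z_k}(-\mu\log_{z_k}u_k)=w_{k+1}$. So the unsafeguarded Tseng algorithm also diverges.

**Remark 4.2.** In case (a), $w_{k+1}$ is the exact proximal point of the convex function $f$ at $u_k$, with step size $r_k/e_k\ge1$. Taking $p=0$ and constant $\alpha_k>0$ shows that the result of [10] quoted in the introduction does not extend to Hadamard surfaces of bounded curvature, however small the inertia.

## 5. Conclusions

For two safeguarded double inertial algorithms and solvable problems with a continuous pseudomonotone field, we have determined how curvature growth limits the inertia. For $\tau=1$ and the class $(K_p)$, the critical value of $k\alpha_k^2$ is $4/(p+2)$. Over all Hadamard manifolds, the exact condition on positive inertial parameters is square-summability. Neither uniform continuity of the field nor summability of the step size increments is needed for convergence.

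Sharpness refers to these classes of manifolds, and an individual manifold may tolerate more inertia. We have not decided the borderline case $k\alpha_k^2\to4/(p+2)$, or whether the conditions of Theorem 3.1 are optimal for a fixed $\tau<1$.
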